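\documentclass{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{problem}{Problem}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\cO}{\mathcal{O}}

\begin{document}
\title{Stackelberg strategy with missing initial data for a weakly degenerate
parabolic equation: a counterexample and a short proof of a corrected theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a one-dimensional weakly degenerate parabolic equation with unknown
initial datum, controlled by a low-regret follower and by a leader acting in a
part of the follower's control region. The main theorem of Djomegne, Kenne and
Foko Tiomela (arXiv:2209.04441) asserts that the leader achieves null
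controllability if its region meets the follower's observation region and the
follower's target lies in a weighted $L^2$ space. We show that this is false as
stated, whatever the weight. We then give a short, self-contained proof of null
controllability, with a cost independent of the low-regret parameter, under
either of two additional hypotheses: the leader's region separates the
observation region from the rest of the follower's control region, or the target
decays at both ends of the time interval and is orthogonal to the free
trajectories. In our counterexample this orthogonality is also necessary, for
targets compactly supported in time.
\end{abstract}

\section{Introduction}
Fix $T>0$ and write $\Omega=(0,1)$, $Q=(0,T)\times\Omega$. Consider nonempty open
sets $\omega\varsubsetneq\cO\subset\Omega$ and $\cO_d\subset\Omega$, and denote by
$\omega_T$, $\cO_T$, $\cO_d^T$ their products with $(0,T)$. The state
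$y=y(h;v,g)$ is governed by
\begin{equation}\label{eq}
\left\{\begin{array}{rcll}
y_t-(k(x)y_x)_x+a_0y&=&v\chi_{\cO}+h\chi_\omega&\text{in }Q,\\
y(t,0)=y(t,1)&=&0&\text{on }(0,T),\\
y(0,\cdot)&=&g&\text{in }\Omega .
\end{array}\right.
\end{equation}
The control $h$ is the leader, $v$ is the follower, and $g\in L^2(\Omega)$ is
unknown. Throughout, $a_0\in L^\infty(Q)$ and the diffusion is weakly degenerate:
\begin{equation}\label{k}
\begin{gathered}
k\in C([0,1])\cap C^1((0,1]),\qquad k(0)=0,\\
k>0\ \text{ and }\ xk'\le\tau k\ \text{ on }(0,1],\ \text{ for some }\tau\in[0,1).
\end{gathered}
\end{equation}

Hierarchic control and low-regret control both go back to Lions
\cite{Lions94,Lions92}. Exact controllability goals for the leader were treated in
\cite{AFS} and, for degenerate equations with known initial data, in \cite{AAF};
see \cite{DKDZ,GLY} for later work on coupled systems. A low-regret follower was
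considered for the heat equation in \cite{FMN}, and for \eqref{eq} by Djomegne,
Kenne and Foko Tiomela \cite{DKF}, whose setting we adopt.

Given $\mu,\gamma>0$ and a target $z_d\in L^2(\cO_d^T)$, put
\begin{align*}
J(h;v,g)&=\|y(h;v,g)-z_d\|_{L^2(\cO_d^T)}^2+\mu\|v\|_{L^2(\cO_T)}^2,\\
J_1(h;v,g)&=J(h;v,g)-J(0;0,g)-\gamma\|g\|_{L^2(\Omega)}^2 .
\end{align*}

\begin{problem}\label{pb1}
For given $h\in L^2(\omega_T)$, find the minimizer $v^\gamma(h)\in L^2(\cO_T)$ of
$v\mapsto\sup_{g\in L^2(\Omega)}J_1(h;v,g)$.
\end{problem}

\begin{problem}\label{pb2}
Find the control of least $L^2(\omega_T)$ norm among those $h$ for which
\begin{equation}\label{null}
y(h;v^\gamma(h),0)(T)=0\quad\text{in }\Omega .
\end{equation}
\end{problem}

The main result of \cite{DKF}, Theorem 1.2 there, asserts that if
$\omega\cap\cO_d\ne\emptyset$, then there is a positive weight $\kappa$ such that
Problem \ref{pb2} has a solution whenever $z_d/\kappa\in L^2(\cO_d^T)$, with a
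bound independent of $\gamma$. \emph{We do not prove this statement at full
strength, because it is false.} We give a counterexample, and a short proof of a
corrected statement.

\subsection{Main results}
We write
\[
A=-\partial_x(k\,\partial_x)+a_0,\qquad P=\partial_t+A,\qquad P^*=-\partial_t+A .
\]
Equations posed in $Q$ always carry homogeneous Dirichlet conditions. The result
on the follower is \cite[Theorem 1.1]{DKF}, which needs no change.

\begin{theorem}\label{th1}
For all $\mu,\gamma>0$ and $h\in L^2(\omega_T)$, Problem \ref{pb1} has exactly one
solution. It is characterized by $v^\gamma(h)=-q/\mu$ in $\cO_T$, where
\begin{equation}\label{opt}
\left\{\begin{array}{ll}
Py=-\mu^{-1}q\chi_{\cO}+h\chi_\omega,&y(0)=0,\\
P^*S=y\chi_{\cO_d},&S(T)=0,\\
Pp=0,&p(0)=\gamma^{-1/2}S(0),\\
P^*q=(y-z_d+\gamma^{-1/2}p)\chi_{\cO_d},\quad&q(T)=0 .
\end{array}\right.
\end{equation}
Moreover $\|v^\gamma(h)\|_{L^2(\cO_T)}^2\le
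\|h\|_{L^2(\omega_T)}^2+\mu^{-1}\|z_d\|_{L^2(\cO_d^T)}^2$.
\end{theorem}

The adjoint of \eqref{opt} is
\begin{equation}\label{adj}
\left\{\begin{array}{ll}
P^*\rho=(\psi+\phi)\chi_{\cO_d},\quad&\rho(T)=\rho_T\in L^2(\Omega),\\
P\psi=0,&\psi(0)=\gamma^{-1/2}\zeta(0),\\
P\phi=-\mu^{-1}\rho\chi_{\cO},&\phi(0)=0,\\
P^*\zeta=\gamma^{-1/2}\phi\chi_{\cO_d},&\zeta(T)=0 .
\end{array}\right.
\end{equation}
(The factor $\chi_{\cO_d}$ in the last line is omitted in \cite{DKF}.) With
$\varrho=\psi+\phi$, it implies
\begin{equation}\label{pair}
P^*\rho=\varrho\chi_{\cO_d},\qquad P\varrho=-\mu^{-1}\rho\chi_{\cO}\qquad\text{in }Q .
\end{equation}

For the leader we need one of two further hypotheses. The first is geometric:
\begin{equation}\label{sep}
\exists\,\beta\in C^\infty([0,1]):\quad \beta=1\text{ on }\cO\setminus\omega,\quad
\beta=0\text{ on }\cO_d,\quad \beta'=0\text{ outside }\omega .
\end{equation}
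It holds, for instance, whenever $\cO_d\Subset\omega$, and also for
$\cO=(\frac28,\frac58)$, $\omega=(\frac38,\frac58)$, $\cO_d=(\frac48,\frac78)$.
The second concerns the target:
\begin{equation}\label{orth}
\int_{\cO_d^T}z_d\;y(0;0,g)\,dx\,dt=0\qquad\text{for all }g\in L^2(\Omega).
\end{equation}

\begin{theorem}\label{th2}
Let $\omega\cap\cO_d\neq\emptyset$ and let $\mu_0>0$ be arbitrary. There are
$M,C>0$, depending only on $T$, $k$, $\|a_0\|_\infty$, $\mu_0$ and the three sets,
such that the following holds for all $\mu\ge\mu_0$ and $\gamma>0$. Set
\[
\kappa_0(t)=\exp\Big(-\frac{M}{t^2(T-t)^2}\Big),\qquad
\kappa_1(t)=\kappa_0\big(\max\{t,T/2\}\big).
\]
Assume that $z_d/\kappa\in L^2(\cO_d^T)$, where either
\begin{itemize}
\item[(a)] \eqref{sep} holds and $\kappa=\kappa_1$, or
\item[(b)] \eqref{orth} holds and $\kappa=\kappa_0$.
\end{itemize}
Then Problem \ref{pb2} has exactly one solution $\hat h^\gamma$, and
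\begin{equation}\label{cost}
\|\hat h^\gamma\|_{L^2(\omega_T)}\le C\,\|z_d/\kappa\|_{L^2(\cO_d^T)} .
\end{equation}
This control is a limit in $L^2(\omega_T)$ of first components of solutions of
\eqref{adj}, and $\hat h^\gamma=\hat\rho$ in $\omega_T$ for a solution
$(\hat\rho,\hat\varrho)\in L^2_{\rm loc}(0,T;H^1_k)^2$ of \eqref{pair}.

Even without (a) or (b), for every $z_d\in L^2(\cO_d^T)$ the final states
$y(h;v^\gamma(h),0)(T)$, $h\in L^2(\omega_T)$, are dense in $L^2(\Omega)$.
\end{theorem}

The space $H^1_k$ is recalled in Section \ref{s2}. The weight of \cite{DKF} has
the form of $\kappa_1$ with fourth powers in place of squares, so case (a) covers
all the targets admitted there. Some additional hypothesis is unavoidable:

\begin{theorem}\label{th3}
Let $T,\mu,\gamma>0$ be arbitrary, and take
\begin{gather*}
a_0=1,\qquad k(x)=2\sqrt{8x}-8x\ \text{ on }[0,\tfrac18],\qquad
k(x)=1\ \text{ on }[\tfrac18,1],\\
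\cO=(\tfrac28,\tfrac68),\qquad \cO_d=(\tfrac38,\tfrac78),\qquad
\omega=(\tfrac48,\tfrac58).
\end{gather*}
If $z_d\in L^2(\cO_d^T)$ vanishes for $t$ near $0$ and near $T$, then some
$h\in L^2(\omega_T)$ satisfies \eqref{null} if and only if \eqref{orth} holds.
In particular, for every positive measurable weight $\kappa$ there is
$z_d\in L^2(\cO_d^T)$ with $z_d/\kappa\in L^2(\cO_d^T)$ for which no $h$ satisfies
\eqref{null}.
\end{theorem}

These data satisfy \eqref{k} with $\tau=1/2$, and all the other hypotheses of
\cite{DKF}.

\begin{remark}
The argument of \cite{DKF} fails in Step 1 of the proof of its Proposition 4.5,
where an energy estimate is invoked to bound $\varrho$ on $(0,T/2)$ by $\rho$ on
$(0,T/2)$. The initial value $\varrho(0)=\gamma^{-1/2}\zeta(0)$ depends on $\rho$
up to time $T$, where the Carleman weight vanishes. Separately, \cite{DKF} passes
to the limit in all four components of the adjoint system by using a positive
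lower bound for $\kappa$, although $\kappa(t)\to0$ as $t\to T$. We claim a limit
only for $(\rho,\varrho)$.
\end{remark}

The proofs of Theorems \ref{th1} and \ref{th2} assume only the well-posedness of
\eqref{eq}. In \cite{DKF} the Carleman inequality for \eqref{pair} is assembled
from a degenerate and a nondegenerate Carleman estimate, the Hardy--Poincar\'e
inequality and a comparison of two families of weights, and $\mu$ has to be large.
We first bound both components locally, without exponential weights. After that,
only functions vanishing on an interval need a Carleman estimate, and for them one
short computation suffices. Penalization and weak limits are replaced by the Riesz
theorem.

Section \ref{s2} recalls well-posedness and Section \ref{s3} treats the follower.
The Carleman and observability inequalities are in Section \ref{s4}. Theorems
\ref{th2} and \ref{th3} are proved in Section \ref{s5}, and Section \ref{s6}
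contains final comments. The Appendix proves a local lemma used only for the
counterexample.

\section{Well-posedness result}\label{s2}
By \eqref{k}, $k(x)/x^\tau$ is nonincreasing, so $k(x)\ge k(1)x^\tau$. Let $H^1_k$
be the space of absolutely continuous functions $u$ on $[0,1]$ with $u(0)=u(1)=0$
and $\sqrt k\,u_x\in L^2(\Omega)$, and let
$H^2_k=\{u\in H^1_k: ku_x\in H^1(\Omega)\}$. We use the following standard facts
\cite{ACF,Lions61}. The operator $-\partial_x(k\,\partial_x)$ with domain $H^2_k$
is self-adjoint and nonnegative in $L^2(\Omega)$. For $f\in L^2(Q)$ and
$g\in L^2(\Omega)$, the problem $Pu=f$, $u(0)=g$ has a unique weak solution in
\[
\mathcal H=C([0,T];L^2(\Omega))\cap L^2(0,T;H^1_k).
\]
It belongs to $H^1_{\rm loc}(0,T;L^2(\Omega))\cap L^2_{\rm loc}(0,T;H^2_k)$, and
\begin{equation}\label{energy}
\|u(t)\|_{L^2(\Omega)}\le e^{T\|a_0\|_\infty}
\Big(\|g\|_{L^2(\Omega)}+\int_0^t\|f(t')\|_{L^2(\Omega)}\,dt'\Big).
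\end{equation}
The same holds for $P^*$ with time reversed. Below, unlabelled norms and scalar
products are those of the relevant $L^2$ space.

Let $y_w$ solve $Py_w=w\chi_{\cO}$, $y_w(0)=0$. We define bounded operators on
$L^2(\cO_T)$ and $L^2(\Omega)$ by
\[
Lw=y_w|_{\cO_d^T},\qquad Ew=y_w(T),\qquad Gg=y(0;0,g)|_{\cO_d^T}.
\]
If $P^*r=f\chi_{\cO_d}$, integration by parts gives
\begin{equation}\label{star}
r|_{\cO_T}=L^*f+E^*r(T),\qquad\text{and}\qquad r(0)=G^*f\ \text{ when }r(T)=0 .
\end{equation}
Condition \eqref{orth} reads $G^*z_d=0$.

\section{Study of Problem \ref{pb1}: the low-regret follower}\label{s3}
\begin{proof}[Proof of Theorem \ref{th1}]
Extend $h$ by zero to $\cO_T$ and put $w=v+h$. On $\cO_d^T$ the state is $Lw+Gg$,
so
\[
J_1(h;v,g)=\|Lw-z_d\|^2-\|z_d\|^2+\mu\|w-h\|^2+2(G^*Lw,g)-\gamma\|g\|^2 .
\]
The supremum in $g$ of the last two terms is $\gamma^{-1}\|G^*Lw\|^2$. This leaves
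a coercive quadratic functional of $w$, whose unique minimizer is given by
\begin{equation}\label{normal}
\Lambda w=\mu h+L^*z_d,\qquad \Lambda=\mu I+L^*(I+\gamma^{-1}GG^*)L .
\end{equation}
The operator $\Lambda$ is self-adjoint and $\Lambda\ge\mu I$. Let $y=y_w$, and
define $S,p,q$ by the last three lines of \eqref{opt}. By \eqref{star},
$q|_{\cO_T}=L^*(Lw-z_d+\gamma^{-1}GG^*Lw)$, so \eqref{normal} says exactly that
$\mu v+q=0$ in $\cO_T$. Comparison with $w=0$ gives
$\mu\|v\|^2\le\|z_d\|^2+\mu\|h\|^2$.
\end{proof}

\section{Carleman inequality}\label{s4}
\subsection{An intermediate Carleman estimate}
We use the conjugation method of \cite{FI}. Near the degenerate end the weight has
slope $x/k$, as in \cite{ACF,CMV}. The idea of letting the slope of a single weight
change sign inside the control region is taken from \cite{AAF,DLV}. In place of
Hardy's inequality we use the integration by parts behind Heisenberg's inequality.
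Set $\Theta(t)=t^{-2}(T-t)^{-2}$.

\begin{lemma}\label{carl}
Let $0<x_1<x_2<1$. There are a negative function $\delta\in C^1([0,1])$ and
$C,s_0>0$ such that, for $s\ge s_0$ and $\varphi=s\Theta\delta$,
\[
s\int_Qe^{2\varphi}(u^2+ku_x^2)\le C\int_Qe^{2\varphi}f^2
\]
whenever $u\in\mathcal H$ vanishes for $x_1<x<x_2$ and
$\pm u_t+(ku_x)_x=f\in L^2(Q)$.
\end{lemma}

\begin{proof}
Reversing time if necessary, we take the sign $+$. Since $e^\varphi$ vanishes to
infinite order at $t=0,T$, cutting off and mollifying in $t$ reduces the proof to
$u\in C_c^\infty(0,T;H^2_k)$.

Choose $b\in C^\infty([0,1])$ with $b=x$ on $[0,x_1]$ and $b=-e^{-Nx}$ on
$[x_2,1]$, where $N=1+\max_{[x_2,1]}|k'/k|$. By \eqref{k},
\begin{equation}\label{convex}
m:=2b'-bk'/k\ \ge\ b'\ \ge\ c>0\qquad\text{on }(0,x_1]\cup[x_2,1].
\end{equation}
The function $x/k$ is increasing, is $C^1$ on $(0,1]$, and tends to $0$ at $0$.
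Hence $b/k$ is absolutely continuous on $[0,1]$ and vanishes at $0$. Let $\delta$
be a negative primitive of $b/k$, and put
\[
\sigma=s\Theta,\qquad w=e^\varphi u,\qquad V=\sigma^2b^2/k-\sigma'\delta,\qquad
\mathcal E=kw_x^2+\sigma^2b^2w^2/k .
\]
Then $w(t)\in H^2_k$ and $e^\varphi f=P_1w+P_2w$, where
\[
P_1w=(kw_x)_x+Vw,\qquad P_2w=w_t-2\sigma bw_x-\sigma b'w .
\]
We integrate by parts, writing $2bw_x(kw_x)_x=(b/k)\big((kw_x)^2\big)_x$:
\begin{align*}
\int_Q(kw_x)_x\,P_2w&=\int_Q\sigma\big(mkw_x^2+kb''ww_x\big)
-b(1)k(1)\int_0^T\sigma\,w_x(t,1)^2\,dt,\\
\int_QVw\,P_2w&=\int_Q\big(\sigma bV_x-\tfrac12V_t\big)w^2
=\int_Q\Big((\sigma^3m-2\sigma\sigma')\frac{b^2}{k}+\frac12\sigma''\delta\Big)w^2 .
\end{align*}
Since $b(1)<0$, \eqref{convex} yields
\begin{equation}\label{comm}
(P_1w,P_2w)\ge c\int_Q\sigma\mathcal E+
\int_Q\Big(\sigma kb''ww_x-2\sigma\sigma'\frac{b^2}kw^2+\frac12\sigma''\delta w^2\Big).
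\end{equation}
It also yields
\begin{equation}\label{heis}
c\int_Q\sigma^2w^2\le\int_Q\sigma^2b'w^2=-2\int_Q\sigma^2bww_x\le\int_Q\sigma\mathcal E .
\end{equation}
Now $s\le C\sigma$ and $|\sigma'|+|\sigma''|\le C\sigma^2/s$. By \eqref{heis} and
the Cauchy--Schwarz inequality, the last integral in \eqref{comm} has modulus at
most $Cs^{-1/2}\int_Q\sigma\mathcal E$ for $s\geq1$. For large $s$, therefore,
\[
s\int_Q(w^2+\mathcal E)\le C(P_1w,P_2w)\le C\|e^\varphi f\|^2 .
\]
Finally, $ke^{2\varphi}u_x^2=(kw_x-\sigma bw)^2/k\le2\mathcal E$.
\end{proof}

\subsection{An observability inequality}
\begin{prop}\label{obs}
Let $\omega\cap\cO_d\ne\emptyset$ and $\mu\ge\mu_0>0$. There are $M,C>0$, depending
on the same data as in Theorem \ref{th2}, such that every solution
$(\rho,\varrho)\in\mathcal H^2$ of \eqref{pair} satisfies
\begin{equation}\label{obsineq}
\int_Q\kappa_0^2\,(\rho^2+\varrho^2+k\rho_x^2+k\varrho_x^2)\le C\int_{\omega_T}\rho^2 .
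\end{equation}
\end{prop}

\begin{proof}
Put $R=\|\rho\|_{L^2(\omega_T)}$ and fix an open interval
$\omega_1\Subset\omega\cap\cO_d$.

\textbf{Step 1.} We bound both components on $\omega_1$, using the coupling as in
\cite{dT}. Take $\xi\in C_c^\infty(\omega\cap\cO_d)$ with $\xi=1$ on $\omega_1$,
and set
\[
\eta=t(T-t)\xi(x),\qquad X_1=\|\eta\rho_x\|,\quad X_2=\|\eta^2\varrho\|,\quad
X_3=\|\eta^3\varrho_x\| .
\]
On the support of $\xi$ we have $P^*\rho=\varrho$ and $P\varrho=-\rho/\mu$, and $k$
is bounded below. Testing these equations with $\eta^2\rho$ and $\eta^6\varrho$
respectively gives $X_1^2\le CR(R+X_1+X_2)$ and $X_3^2\le CX_2(R+X_2+X_3)$. Hence
\[
X_1^2\le CR(R+X_2),\qquad X_3\le C(R+X_2).
\]
Testing them instead with $\eta^4\varrho$ and $\eta^4\rho$, and subtracting, gives
\[
\int_Q\eta^4\Big(\varrho^2+\frac{\rho^2}\mu\Big)
=\int_Q\big((\eta^4)_t\,\rho\varrho+k(\eta^4)_x(\rho_x\varrho-\varrho_x\rho)\big)
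\le C(RX_2+X_1X_2+RX_3).
\]
Thus $X_2^2\le C(R^2+X_1^2+RX_3)\le CR(R+X_2)$, and so $X_1+X_2+X_3\le CR$.

\textbf{Step 2.} Fix $[x_1,x_2]\subset\omega_1$ and a smooth $\vartheta(x)$ equal
to $0$ on $[x_1,x_2]$ and to $1$ outside $\omega_1$. Lemma \ref{carl}, applied to
$u_1=\vartheta\rho$ and $u_2=\vartheta\varrho$, gives
\[
s\sum_{j=1}^2\int_Qe^{2\varphi}\big(u_j^2+k(u_j)_x^2\big)\le
C\int_Qe^{2\varphi}(u_1^2+u_2^2)
+C\int_0^T\!\!\int_{\omega_1}e^{2\varphi}(\rho^2+\rho_x^2+\varrho^2+\varrho_x^2).
\]
Fix $s$ so large that the first term on the right is absorbed. Since
$e^{2\varphi}\le Ct^6(T-t)^6$, the second is at most $CR^2$ by Step 1. The left
side controls $(\rho,\varrho)$ outside $\omega_1$, and Step 1 does so inside. This
proves \eqref{obsineq} with $M=s\max|\delta|$.
\end{proof}

\begin{remark}
The weights on the left of the Carleman inequality \cite[Proposition 4.4]{DKF} are
bounded by $C\exp(-c\,t^{-4}(T-t)^{-4})$, hence by $C\kappa_0^2$, and its right
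side is $Cs^7\int_{\omega_T}\rho^2$. So \eqref{obsineq} implies that inequality,
for every $\mu>0$.
\end{remark}

\section{Resolution of Problem \ref{pb2}: null controllability and its failure}\label{s5}
\subsection{Proof of Theorem \ref{th2}}
We follow the usual duality scheme, as in \cite{AFS}.

\textbf{Step 1.} We express the final state through the adjoint system. Given
$\rho_T\in L^2(\Omega)$, put $u=\Lambda^{-1}E^*\rho_T$ and $\phi=-y_u$. Define
$\zeta$, $\psi$, $\rho$, in this order, by their equations in \eqref{adj}. By
\eqref{star},
\[
\rho|_{\cO_T}=E^*\rho_T-L^*(I+\gamma^{-1}GG^*)Lu=\mu u .
\]
So the equation for $\phi$ holds too, and we have a solution of \eqref{adj} that is
linear in $\rho_T$. By \eqref{normal}, the state in \eqref{opt} satisfies
\begin{equation}\label{dual}
(y(T),\rho_T)=(\mu h+L^*z_d,u)=\int_{\omega_T}h\rho-\int_{\cO_d^T}z_d\phi .
\end{equation}
If $\rho=0$ in $\omega_T$, then $\rho=0$ in $Q$ by \eqref{obsineq}, so $\rho_T=0$.
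The linear part of the affine map $h\mapsto y(T)$ therefore has an injective
adjoint. This proves the density assertion.

\textbf{Step 2.} With $R=\|\rho\|_{L^2(\omega_T)}$, we show that
\begin{equation}\label{key}
\Big|\int_{\cO_d^T}z_d\phi\Big|\le C\,\|z_d/\kappa\|\,R .
\end{equation}
In case (b), $z_d$ is orthogonal to the free trajectory $\psi$. We may thus replace
$\phi$ by $\varrho=\phi+\psi$, and \eqref{key} follows from \eqref{obsineq}.

In case (a), test the equation for $\rho$ with $\beta^2\rho$. Since $\beta=0$ on
$\cO_d$,
\[
-\frac12\frac d{dt}\|\beta\rho\|^2+\int_\Omega\big(k\,(\beta\rho)_x^2+a_0\beta^2\rho^2\big)
=\int_\omega k\,\beta'^2\rho^2 .
\]
Gronwall's lemma gives $\|\beta\rho(t)\|^2\le C\|\rho(t')\|^2+CR^2$ for $t\le t'$.
Average over $t'\in(T/2,3T/4)$ and use \eqref{obsineq} to obtain
$\|\beta\rho(t)\|\le CR$ for $t\le T/2$. As $\beta=1$ on $\cO\setminus\omega$, this
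and \eqref{obsineq} give $\|\kappa_1\rho\|_{L^2(\cO_T)}\le CR$. Since $\kappa_1$ is
nonincreasing and $\phi(0)=0$, \eqref{energy} gives
\[
\kappa_1(t)\|\phi(t)\|\le C\int_0^t\kappa_1(t')\|\rho(t')\|_{L^2(\cO)}\,dt'\le CR,
\]
and \eqref{key} follows.

\textbf{Step 3.} Let $\mathcal R=\{\rho|_{\omega_T}:\rho_T\in L^2(\Omega)\}$. By
\eqref{key}, $\rho|_{\omega_T}\mapsto\int_{\cO_d^T}z_d\phi$ is a well-defined
bounded linear form on $\mathcal R$. It is represented by some
$\hat h^\gamma\in\overline{\mathcal R}$ satisfying \eqref{cost}. By \eqref{dual},
the controls satisfying \eqref{null} are exactly the elements of
$\hat h^\gamma+\mathcal R^\perp$, so $\hat h^\gamma$ is the only one of least norm.
Finally, take solutions of \eqref{adj} with $\rho_n\to\hat h^\gamma$ in
$L^2(\omega_T)$. By \eqref{obsineq}, the pairs $(\rho_n,\varrho_n)$ converge in
$L^2_{\rm loc}(0,T;H^1_k)^2$, and their limit solves \eqref{pair}. \qed

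\subsection{Proof of Theorem \ref{th3}}
The obstruction sits at corners of the rectangles $\cO_d^T$ and $\cO_T$. It is
described by the next lemma, proved in the Appendix. We call a smooth function of
one variable \emph{flat} at a point if it vanishes there with all its derivatives.

\begin{lemma}\label{corner}
Let $c,\ell,t_0>0$, $I=(-2\ell,2\ell)$ and $A=1-\partial_x^2$. Let
$F\in C^\infty([0,t_0]\times I)$ satisfy $F_t=AF$. Suppose that
$u,v\in C([0,t_0];L^2(I))$ vanish at $t=0$ and solve, in the sense of
distributions,
\[
-u_t+Au=v,\qquad v_t+Av=(F-cu)\chi_{\{x>0\}}\qquad\text{in }(0,t_0)\times I .
\]
Then $F(0,\cdot)$ is flat at $0$.
\end{lemma}

For the data of Theorem \ref{th3} we also use the following fact. If
$g\in L^2(\Omega)$ and $t_1>0$, then
\begin{equation}\label{uc}
e^{-t_1A}g\ \text{ flat at a point of }(\tfrac18,1)\quad\Longrightarrow\quad
e^{-tA}g=0\ \text{ on }(\tfrac18,1)\ \text{ for all }t\ge0 .
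\end{equation}
Indeed, $e^te^{-tA}g$ solves the heat equation for $x\in(\frac18,1)$, so it is
analytic in $x$ there. Hence $e^{-t_1A}g$ vanishes on that interval, and so do all
the time derivatives $(-A)^je^{-t_1A}g$. Since the semigroup is analytic for $t>0$
and continuous at $0$, \eqref{uc} follows.

Let $z_d$ vanish for $t<\varepsilon$ and for $t>T-\varepsilon$. If \eqref{orth}
holds, Theorem \ref{th2}(b) provides a control. Conversely, suppose that the
solution of \eqref{opt} satisfies $y(T)=0$ for some $h$.

\textbf{Step 1.} We show that $p=0$ in $\cO_d^T$ and $S(0)=0$. For
$t>T-\varepsilon$ and $x\in(\frac28,\frac48)$,
\[
Py=-q/\mu,\qquad P^*q=(y+\gamma^{-1/2}p)\chi_{\{x>3/8\}},\qquad y(T)=q(T)=0 .
\]
Apply Lemma \ref{corner} in the variables $(T-t,\,x-\frac38)$, with
\[
u=y,\qquad v=-q/\mu,\qquad F=-p/(\mu\sqrt\gamma),\qquad c=1/\mu .
\]
It shows that $p(T)=e^{-TA}p(0)$ is flat at $\frac38$. By \eqref{uc}, $p=0$ in
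$\cO_d^T$, that is, $GS(0)=0$. Since $S(0)=G^*y$, we get
$\|S(0)\|^2=(y,GS(0))=0$.

\textbf{Step 2.} We deduce \eqref{orth}. Let $P^*r=z_d\chi_{\cO_d}$, $r(T)=0$. Then
$q=S-r$ by Step 1, and $r(t)=e^{-(\varepsilon-t)A}r(\varepsilon)$ for
$t\le\varepsilon$. For $x\in(\frac58,\frac78)$,
\[
P^*S=y,\qquad Py=\mu^{-1}(r-S)\chi_{\{x<6/8\}},\qquad S(0)=y(0)=0 .
\]
Apply Lemma \ref{corner} in the variables $(t,\frac68-x)$, with $u=S$, $v=y$,
$F=r/\mu$, $c=1/\mu$ and $t_0=\varepsilon/2$. It shows that
$r(0)=e^{-\varepsilon A}r(\varepsilon)$ is flat at $\frac68$. By \eqref{uc},
$Gr(0)=0$. Since $r(0)=G^*z_d$, we get $\|G^*z_d\|^2=(z_d,Gr(0))=0$.

\textbf{Step 3.} Given a positive weight $\kappa$, take $g\equiv1$ and
\[
z_d=\min\{1,\kappa\}\,\chi_{(T/3,\,2T/3)}(t)\,Gg .
\]
Both $z_d$ and $z_d/\kappa$ belong to $L^2(\cO_d^T)$. By \eqref{uc}, there is no
$t>0$ at which $e^{-tA}g$ vanishes identically on $\cO_d$. Hence $(z_d,Gg)>0$, so
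\eqref{orth} fails and no $h$ satisfies \eqref{null}. \qed

\section{Concluding remarks}\label{s6}
The characterization of the follower in \cite{DKF} and the Carleman inequality for
\eqref{pair} are valid for every $\mu>0$, and both have short proofs. Under the sole
condition $\omega\cap\cO_d\ne\emptyset$ they give approximate controllability, while
null controllability can fail. The degeneracy is not the cause, since the proof of
necessity in Theorem \ref{th3} applies unchanged to $k\equiv1$. We do not claim that
\eqref{sep} describes all the geometries in which every rapidly decaying target is
admissible.

\section{Appendix}
\subsection*{Proof of Lemma \ref{corner}}
The idea of detecting the first nonzero Taylor coefficient at a corner by a Laplace
transform comes from the work of Bl{\aa}sten, P\"aiv\"arinta and Sylvester on
scattering \cite{BPS}. Here we transform in time only. Put $f=F(0,\cdot)$ and
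$D=\partial_x$.

\textbf{Step 1.} We subtract a formal solution. Define
\[
w_0=w_1=0,\qquad w_{j+2}=(A^2+c)w_j-A^jf .
\]
By induction, for $j\ge2$,
\begin{equation}\label{wj}
w_j=(-1)^{j+1}\lfloor j/2\rfloor f^{(2j-4)}
+\text{a linear combination of derivatives of $f$ of lower order}.
\end{equation}
Borel's lemma gives $w\in C^\infty([0,t_0]\times I)$ with
$\partial_t^jw(0,\cdot)=w_j$ for all $j$. Since $\partial_t^jF(0,\cdot)=A^jf$, the
function $H=F-(A^2-\partial_t^2+c)w$ vanishes to infinite order at $t=0$.

Extend $u,v,w,F,H$ by zero to $t<0$. Then $H$ remains smooth. Because $u$, $v$, $w$
and $w_t$ vanish at $t=0$, we have in $(-\infty,t_0)\times I$
\begin{equation}\label{fourth}
(A^2-\partial_t^2)u=(F-cu)\chi_{\{x>0\}},\qquad\text{and}\qquad
(A^2-\partial_t^2+c)(u-w)=H\ \text{ for }x>0 .
\end{equation}
Both operators have constant coefficients and are semi-elliptic, with principal
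part $\partial_x^4-\partial_t^2$. They are therefore hypoelliptic: a distribution
solution is smooth wherever the right side is smooth \cite[Section 11.1]{Hor}. So
$u$ is smooth for $x<0$ and $u-w$ is smooth for $x>0$, across $t=0$. In these regions
they vanish to infinite order at $t=0$.

\textbf{Step 2.} We derive two relations at $x=0$. Fix
$\theta\in C_c^\infty(-t_0,t_0)$ equal to $1$ near $0$. For large $\lambda$ set
\[
U(x)=\int e^{-\lambda t}\theta(t)u(t,x)\,dt,\qquad
W(x)=\int e^{-\lambda t}\theta(t)w(t,x)\,dt,\qquad \nu=\sqrt{\lambda^2-c}.
\]
Call a quantity \emph{negligible} if it is $O(\lambda^{-j})$ for every $j$ as
$\lambda\to\infty$. Test \eqref{fourth} with $e^{-\lambda t}\theta(t)$. The terms
containing derivatives of $\theta$ are exponentially small in $L^2(-\ell,\ell)$.
With Step 1, this shows that:
\begin{itemize}
\item $U\in H^4(-\ell,\ell)\subset C^3([-\ell,\ell])$;
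\item $(A^2-\lambda^2)U$ is negligible in $L^2(-\ell,0)$, and every $D^jU(-\ell)$
is negligible;
\item $(A^2-\nu^2)(U-W)$ is negligible in $L^2(0,\ell)$, and every
$D^j(U-W)(\ell)$ is negligible.
\end{itemize}
Let $\alpha_-=\sqrt{1+\lambda}$ and $\alpha_+=\sqrt{1+\nu}$. We have
\[
A^2-\lambda^2=(D+\alpha_-)\big(D-\mathrm i\sqrt{\lambda-1}\big)
\big(D+\mathrm i\sqrt{\lambda-1}\big)(D-\alpha_-).
\]
Each of the first three factors is $D-z$ with $\operatorname{Re}z\le0$. For such
$z$, variation of constants gives
\[
\sup_{[-\ell,0]}|Y|\le|Y(-\ell)|+\|(D-z)Y\|_{L^1(-\ell,0)} .
\]
Use this three times. As the roots are $O(\sqrt\lambda)$, it follows that
$(D-\alpha_-)U$ and its first two derivatives are negligible, uniformly on
$[-\ell,0]$. By reflection, the same is true of $(D+\alpha_+)(U-W)$ on $[0,\ell]$.
Thus, for $i\in\{0,1\}$, the operator $D^i(D-\alpha_-)(D+\alpha_+)$ gives a
negligible value at $0^-$ when applied to $U$, and at $0^+$ when applied to $U-W$.
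Since $U$ is $C^3$, subtraction shows that
\begin{equation}\label{rel}
D^{i+2}W(0)+(\alpha_+-\alpha_-)D^{i+1}W(0)-\alpha_+\alpha_-D^iW(0)
\quad\text{is negligible for }i=0,1 .
\end{equation}

\textbf{Step 3.} Suppose that $f$ is not flat at $0$. Let $n$ be the least integer
with $f^{(n)}(0)\ne0$. Write $n=2m+i$ with $i\in\{0,1\}$, and put
$d=(-1)^mf^{(n)}(0)$. Repeated integration by parts in $t$ gives the asymptotic
expansions $D^lW(0)\sim\sum_j\lambda^{-j-1}D^lw_j(0)$. By \eqref{wj},
\begin{align*}
D^{i+2}W(0)&=\big\lfloor\tfrac{m+1}2\big\rfloor\,d\,\lambda^{-m-2}+O(\lambda^{-m-3}),\\
D^{i+1}W(0)&=O(\lambda^{-m-3}),\\
D^{i}W(0)&=-\big\lfloor\tfrac{m+2}2\big\rfloor\,d\,\lambda^{-m-3}+O(\lambda^{-m-4}).
\end{align*}
Since $\alpha_+-\alpha_-=O(1)$ and $\alpha_+\alpha_-=\lambda+O(1)$, the expression
in \eqref{rel} equals
\[
(m+1)\,d\,\lambda^{-m-2}+O(\lambda^{-m-3}).
\]
This is not negligible, a contradiction. \qed

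\end{document}
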